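# The Minimax Price of Missing Entries in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the optimal transport problem between two arbitrary bounded $n\times d$ tables can be solved when entries are missing completely at random, with probabilities that vary across features and across tables. No Gaussian, low-rank or sampling model is assumed. First, in high dimension, no method that imputes each table separately improves on imputation by zero by more than a constant factor in the worst case. Second, we give an explicit formula for the minimax error of the plan and, when $d\ge\log n$, of the cost. It holds up to universal constants once a pair of rows misses, on average, a large multiple of $\log\log n$ features. For fixed missingness rates, the cost per feature has minimax error $\min\{n^{-2/d},\sqrt{\log n/d}\}$, so consistent estimation fails exactly when $d\asymp\log n$. Third, when one table is complete or observations are sparse, we find the exact asymptotic constant, with and without entropic regularization.

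## 1 Introduction

An analyst who receives an incomplete table usually either deletes the incomplete rows or fills in the blanks. Deletion leaves nothing once the number of features is a large multiple of the logarithm of the number of rows. Imputation is therefore the default in high dimension. For prediction this is justified: almost any imputation, followed by a sufficiently expressive learner, is asymptotically optimal [12].

Comparing two datasets is a different matter. Bleistein, Bellet and Josse [1] posed the problem of solving optimal transport (OT) between two empirical distributions with heterogeneously missing entries. They showed that imputation by zero distorts the problem, and offered two remedies. The first debiases the Bures–Wasserstein distance, which depends on two moments only. The second completes each table by singular value thresholding. Its guarantee depends on the ranks and grows exponentially in the inverse of the entropic regularization. The general question remains:

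> *how much of the optimal transport problem between two arbitrary tables can be recovered from incomplete data, and by which method?*

**Contributions and Outline.** Section 4 shows that imputing the tables separately cannot remove the bias, whatever the imputer. Section 5 determines the minimax rates for the cost and the plan, and identifies the critical dimension $d\asymp\log n$. Section 6 gives exact constants and an estimator that attains them with a single OT computation. The estimators are elementary. Most of the work goes into proving that nothing does better.

## 2 Related Work

**Optimal Transport with Imperfect Data.** The closest work is [1], which builds on the cost-sensitivity bounds of [7] and gives no minimax lower bounds. In [15], OT is a tool for imputation rather than the target. Inverse-probability weighting of second moments is classical [13]. Landa, Coifman and Kluger [8] show that Sinkhorn normalization is robust to high-dimensional noise when $n$ and the regularization are fixed. Feature matching and database alignment [4, 5] study the recovery of a planted permutation. Here no correspondence is assumed, and we also estimate the value. The assignment problem with noisy costs is raised as an open direction in [4].

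**Statistical Optimal Transport.** With complete i.i.d. data in fixed dimension $d\ge5$, the population cost can be estimated at rate $n^{-2/d}$, which is optimal up to logarithms [3, 6, 14, 16]. Those lower bounds come from sampling error. They do not apply to our target, which is known exactly when nothing is missing. Our low-dimensional upper bound uses the midpoint coupling of Kato and Wang [6] and a standard multiscale matching [22].

**Functional Estimation.** We use priors with matching moments [11]. Moment-matched multiplicities appear in lower bounds for symmetric properties [18, 20], and our interpolation nodes adapt the dual polynomial of [19]. Treating Poisson laws in a convolution algebra goes back to Le Cam [9]. Lossy population recovery [17] uses the same erasure model, but estimates point probabilities from i.i.d. samples.

## 3 Setup and Mathematical Background

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, unless a subscript indicates a dependence. We assume $n\ge3$. Proofs are in the appendices.

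### 3.1 Missing Values

**Data.** The tables $\mathbf X,\mathbf Y\in[-1,1]^{n\times d}$ are deterministic, with rows $x_i$ and $y_j$. We observe binary masks $\omega,\omega'$ and the products $x^{\rm NA}_{il}=\omega_{il}x_{il}$ and $y^{\rm NA}_{jl}=\omega'_{jl}y_{jl}$.

**Assumption 1 (Heterogeneous MCAR).** All mask entries are independent, with $\mathbb P(\omega_{il}=1)=p_l$ and $\mathbb P(\omega'_{jl}=1)=q_l$. The probabilities $p_l,q_l\in(0,1]$ are known.

This assumption holds throughout. Set
$$\rho_l=p_lq_l,\qquad v_l=\frac1{\rho_l}-1,\qquad \Lambda=\sum_{l=1}^d(1-\rho_l),\qquad V=\sum_{l=1}^d v_l .$$
Thus $\Lambda$ is the expected number of features on which a given pair of rows cannot be compared.

### 3.2 Optimal Transport

**Transport Cost.** Let $\mathbf C_{ij}=\|x_i-y_j\|_2^2$. A coupling $\Pi$ is a nonnegative $n\times n$ matrix whose rows and columns sum to $1/n$. For $\varepsilon\ge0$, define
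$$\mathbf W_\varepsilon=\min_\Pi\Big\{\langle\Pi,\mathbf C\rangle+\varepsilon\sum_{i,j}\Pi_{ij}\log(n^2\Pi_{ij})\Big\}.$$
Then $\mathbf W=\mathbf W_0$ is the squared 2-Wasserstein distance between the two empirical distributions, and $\mathbf W\le\mathbf W_\varepsilon\le\mathbf W+\varepsilon\log n$.

**Minimax Risks.** We study
$$\mathscr R_\varepsilon=\inf_{\widehat W}\sup_{\mathbf X,\mathbf Y}\mathbb E|\widehat W-\mathbf W_\varepsilon|,\qquad 
\mathscr R^{\rm plan}=\inf_{\widehat\Pi}\sup_{\mathbf X,\mathbf Y}\mathbb E\big[\langle\widehat\Pi,\mathbf C\rangle-\mathbf W\big],$$
and write $\mathscr R=\mathscr R_0$. The infima range over all, possibly randomized, functions of the observations, and $\widehat\Pi$ must be a coupling.

## 4 The Bias of Separate Imputation

Imputation by zero estimates $\mathbf W$ with expected error at most $8\Lambda$ (Appendix B.2). One might expect a better imputer to do much better. In the worst case it cannot, even if it may alter observed entries or change the representation.

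**Theorem 4.1.** Let $F$ and $G$ be possibly randomized maps from incomplete tables to a metric space. If $\Lambda\ge16\log(2n)$, then
$$\sup_{\mathbf X,\mathbf Y}\mathbb E\Big|\operatorname{dist}\big(F(\mathbf X^{\rm NA},\omega),G(\mathbf Y^{\rm NA},\omega')\big)^2-\mathbf W\Big|\ \ge\ \frac{\Lambda}{20}.$$

With the Wasserstein distance as the metric, this covers matrix completion, chained equations and generative imputers applied to each table. The obstruction is the triangle inequality. It disappears when we estimate the cost matrix directly and allow its entries to be negative.

## 5 Minimax Rates with Missing Data

### 5.1 Estimating the Cost and the Plan

Reweighting a feature removes its bias but adds variance. For a set $J$ of features that we do not reweight, put
$$\Lambda_J=\sum_{l\in J}(1-\rho_l),\qquad V_J=\sum_{l\notin J}v_l,\qquad 
\Psi=\min_{J\subset\{1,\dots,d\}}\Big\{\Lambda_J+\sqrt{V_J\log n}\Big\}.$$
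Since $\sqrt{V_J\log n}=\inf_{\vartheta>0}\{\vartheta V_J+\log n/(4\vartheta)\}$, some minimizer has the form $\{l:\rho_l\le\vartheta\}$. It can therefore be found by sorting.

Let $(\tilde p_l,\tilde q_l)=(1,1)$ for $l\in J$, and $(\tilde p_l,\tilde q_l)=(p_l,q_l)$ otherwise. Define
$$\widehat{\mathbf C}^J_{ij}=\sum_{l=1}^d\left[\frac{(x^{\rm NA}_{il})^2}{\tilde p_l}+\frac{(y^{\rm NA}_{jl})^2}{\tilde q_l}-\frac{2x^{\rm NA}_{il}y^{\rm NA}_{jl}}{\tilde p_l\tilde q_l}\right].$$

**Theorem 5.1.** Let $J$ attain $\Psi$. The value and any optimal plan of the OT problem with cost $\widehat{\mathbf C}^J$ have risks $\lesssim\Psi$. Conversely, there are universal constants $C_0,n_0$ such that, if $n\ge n_0$ and $\Lambda\ge C_0\log\log n$, then
$$\mathscr R\gtrsim n^{-2/d}\,\Psi\qquad\text{and}\qquad\mathscr R^{\rm plan}\gtrsim\Psi .$$
Under these conditions, $\mathscr R^{\rm plan}\asymp\Psi$ in every dimension, and $\mathscr R\asymp\Psi$ whenever $d\ge\log n$.

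The constants do not depend on the probabilities, which may be arbitrarily close to $0$ or $1$. If $p_l\equiv p$ and $q_l\equiv q$, then
$$\Psi=\min\left\{(1-pq)\,d,\ \sqrt{\frac{1-pq}{pq}\,d\log n}\right\}.$$
The estimator thus beats every separate imputation once the expected overlap $pqd$ of two rows is much larger than $\log n$. When $pqd\le\log n\le d$ and the conditions of the theorem hold, no method improves on imputation by zero by more than a constant factor.

### 5.2 The Critical Dimension

Below dimension $\log n$, complete rows become useful for estimating the cost.

**Theorem 5.2.** Fix $\kappa>0$, and suppose that $p_l,q_l\ge\kappa$ and $\rho_l\le1-\kappa$ for all $l$. There are constants $n_\kappa,C_\kappa$ such that, for $n\ge n_\kappa$ and $d\ge C_\kappa\log\log n$,
$$\frac{\mathscr R}{d}\ \asymp_\kappa\ \min\left\{n^{-2/d},\ \sqrt{\frac{\log n}{d}}\right\}.$$
For $n\ge n_\kappa$ and every $d\ge5$, we also have $n^{-2/d}(\log n)^{-3/2}\lesssim_\kappa\mathscr R\lesssim_\kappa d\,n^{-2/d}$.

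The second statement gives the rate up to logarithmic factors in the remaining dimensions $d\ge5$. As $n\to\infty$, the normalized cost $\mathbf W/d\in[0,4]$ is uniformly estimable if and only if
$$\min\{d/\log n,\ \log n/d\}\to0.$$
The difficulty is therefore not monotone in the dimension. In low dimension, other rows compensate for a missing entry. In high dimension, other columns do. When $d\asymp\log n$, neither does, however small the fixed missingness rate.

## 6 Exact Minimax Risk of Unregularized and Entropic Optimal Transport

### 6.1 Sharp Constants

Let $\Gamma=\sqrt{2V\log n}$, and let $\widetilde{\mathbf W}_\varepsilon$ be the value of the entropic problem with cost $\widehat{\mathbf C}^{\emptyset}$.

**Theorem 6.1.** Let $n\to\infty$, with $d$ and the probabilities depending on $n$. Suppose that $(1\vee\max_l v_l)^2\log n=o(V)$, and that either

1. $q_l=1$ for all $l$ and $\liminf V/d>0$, or
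2. $V/d\to\infty$ and $\max_l p_l/q_l=O(1)$.

Then
$$\mathscr R=(1+o(1))\,\Gamma,\qquad \mathscr R^{\rm plan}=(2+o(1))\,\Gamma .$$
More generally, for $\theta\in[0,1]$ and $\varepsilon=\theta\,\Gamma/\log n$,
$$\mathscr R_\varepsilon=\big(1-\theta/2+o(1)\big)\,\Gamma .$$
These risks are attained by $\widetilde{\mathbf W}_\varepsilon+(1-\theta/2)\Gamma$ and by any unregularized optimal plan for $\widehat{\mathbf C}^{\emptyset}$.

Case 1 is the missingness pattern of the domain adaptation setting in [1]. For homogeneous probabilities with $pqd\gg\log n$, case 2 covers every sequence with $pq\to0$, after exchanging the tables if necessary.

Although $\widehat{\mathbf C}^\emptyset$ is unbiased, minimizing over couplings biases the value downwards, by an amount between $0$ and about $2\Gamma$. The theorem says that in the worst case this bias cannot be learned: correcting by the midpoint of its range is optimal.

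**Remark.** The upper bounds of Theorems 5.1 and 6.1 extend to known self-masking. Suppose that each entry is observed independently, with a probability that is a known function of its value and is at least $p_l$ (respectively $q_l$). Weighting by the inverse of that probability leaves the proofs unchanged.

### 6.2 Hiding a Matching

The lower bounds rest on one construction. Rows of $\mathbf Y$ are *parents*, and most rows of $\mathbf X$ are *children*, each correlated with one parent. The cost is essentially determined by the fraction of parents that have a child.

Under one prior, almost every parent has exactly one child. Under the other, almost every parent has none, and a few have many. We match many moments of the two family-size distributions. The priors then become indistinguishable as soon as the masks prevent a child from being traced to its parent.

The correlation must still matter in the complete tables, where it competes with chance matches. To arrange this, we store the signal in sums over blocks of features. These sums have very little noise when the table is complete, and nearly the full variance $V$ after masking.

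## 7 Conclusion

Optimal transport between incomplete tables can be solved without structural assumptions when pairs of rows share many more than $\log n$ features. The best possible error is an explicit function of the missingness probabilities. For the cost, it is attained by correcting the cost matrix, and not by completing each table.

**Limitations and Future Work.**

1. Theorem 5.1 does not settle the nearly complete regime $\Lambda\ll\log\log n$. For the cost with $d\ll\log n$, our matching bounds need the additional conditions of Theorem 5.2.
2. When both tables have fixed positive missingness rates, we determine the rate but not the exact constant. Regularization above $\Gamma/\log n$ also remains open.
3. We assume equal sample sizes and known probabilities. The results are worst-case, and do not preclude gains from imputation on structured data.

## A Supplementary Results and Mathematical Background

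Throughout the appendices, $h=\log n$. The lemmas and the proposition below are proved in Appendix C.

### A.1 Classical Inequalities

Let $Z=\sum_i Z_i$ be a sum of independent centered variables. If $|Z_i|\le\bar v$ and $\operatorname{Var}Z\le V$, Bernstein's inequality [2] gives, for $0<\lambda<3/\bar v$ and $u>0$,
$$\log\mathbb Ee^{\lambda Z}\le\frac{\lambda^2V}{2(1-\lambda\bar v/3)},\qquad \mathbb P\big(Z>\sqrt{2Vu}+\bar vu/3\big)\le e^{-u}.$$
The von Bahr–Esseen inequality [21] states that $\mathbb E|Z|^r\le2\sum_i\mathbb E|Z_i|^r$ for $1\le r\le2$.

Let $\Xi$ be a Poisson process with intensity $\mu$ on a finite set. Split each count into $N$ i.i.d. Poisson pieces, apply the last inequality, and let $N\to\infty$. This gives
$$\mathbb E\Big|\int f\,d(\Xi-\mu)\Big|^r\le2\int|f|^r\,d\mu,\qquad 1<r\le2. \tag{1}$$

### A.2 Two Priors

The first lemma combines the two-prior method [10] with a tiling argument.

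**Lemma A.1.** Let $2\le m\le n$, and consider two priors on pairs of $m\times d$ tables. Suppose that:

- under each prior, a random variable $W^\circ$ satisfies $\mathbb E|\mathbf W-W^\circ|\le e_0$ and lies in the same fixed interval of length $I$;
- the two means of $W^\circ$ differ by at least $\Delta$;
- the two laws of the observations are at total variation distance at most $\tau$.

Put $g=\frac12(\Delta-I\tau n/m)-e_0$. Then $\mathscr R\ge n^{-2/d}g/800$. If $m=n$, then $\mathscr R\ge g$.

**Lemma A.2.** For every $\eta\in(0,1/14]$ there is an integer $a=a(\eta)$ with the following property. For every $L\ge2$, there are laws $\nu_0,\nu_1$ on $\{0,\dots,L^a\}$ whose moments of order less than $L$ agree, whose common mean is at most $1-2\eta$, and which satisfy
$$\nu_0(\{0\})\ge1-\eta,\qquad\nu_1(\{1\})\ge1-4\eta .$$

### A.3 Parents, Children and Orphans

Fix disjoint sets of features $B_1,\dots,B_D$ of odd sizes, and numbers $t_1,\dots,t_D\in[0,1]$. The following random rows vanish outside these blocks.

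- A *parent* equals $u_b$ throughout $B_b$, where the $u_b$ are independent uniform signs.
- An *orphan* draws independent uniform signs $s_b$. Independently on each $B_b$, it is uniform among the sign vectors with sum $s_b$.
- A *child* of a given parent is drawn in the same way, except that $s_b$ has mean $t_bu_b$.

All these rows have the same norm. The inner product of a parent with a child or an orphan is $\sum_bs_bu_b$. Parents are masked with the probabilities $q_l$, and the other rows with the probabilities $p_l$.

For a masked orphan $z$, let $\zeta_b(z)=\mathbb E[s_b\mid z]$ and $\alpha_b=\mathbb E\zeta_b^2$. Let $\beta_b$ be the probability that a parent has an observed entry in $B_b$. Relative to a masked orphan, a masked child of $y$ has density
$$\ell_y(z)=\prod_b\big(1+t_bu_b\zeta_b(z)\big).$$
Define
$$H_k(y^{\rm NA},z_1,\dots,z_k)=\mathbb E\Big[\prod_{i=1}^k\ell_y(z_i)\ \Big|\ y^{\rm NA}\Big],$$
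where the expectation is over $y$ only. We write $\mathbb E_\circ$ for expectation when the $z_i$ are independent masked orphans, independent of the parent.

**Lemma A.3.**

(a) If $\bar p_b$ is the average of $p_l$ over $B_b$, then $1/\alpha_b\ge|B_b|(1-\bar p_b)/\bar p_b$. If $B_b=\{l\}$, then $\alpha_b=p_l$ and $\beta_b=q_l$.

(b) Under $\mathbb E_\circ$, $H_k$ is a product of independent mean-one factors $H_{k,b}$. They satisfy $|H_{k,b}-1|\le(1+t_b)^k-1$ and
$$\mathbb E_\circ(H_{k,b}-1)^2\le\min\Big\{(1+t_b^2\alpha_b)^k-1,\ \ kt_b^2\alpha_b\beta_b+2^kt_b^4\alpha_b^2\Big\}.$$

**Proposition A.4.** Let $\eta\in(0,1/14]$, $L\ge2$, $M=L^{a(\eta)}$, $m\le n$ and $r\in(1,2]$. Suppose that $\mathbb E_\circ H_k^r\le K^k$ for $1\le k\le M$. Put
$$\delta=M(2K)^{1/r}\Big(\frac M{\eta m}\Big)^{1-1/r},\qquad T=\sum_bt_b,\qquad g=(1-7\eta)T-6\sqrt{D\log m}.$$
Assume that
$$\delta\le\eta,\qquad n\delta^L\le\eta,\qquad m\ge2M/\eta^3. \tag{2}$$
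Then $\mathscr R\ge n^{-2/d}g/800$. If $m=n$, then $\mathscr R\ge g$ and $\mathscr R^{\rm plan}\ge2g$.

## B Proofs

### B.1 Proof of Theorem 4.1

Let $R$ be the supremum in the statement. Draw independent masks $\omega^0,\omega^2$ with probabilities $p_l$, and $\omega^1,\omega^3$ with probabilities $q_l$. Let $\mathbf X^0$ have independent uniform sign entries. For $k=1,2$, obtain $\mathbf X^k$ from $\mathbf X^{k-1}$ by redrawing the entries hidden by $\omega^k$. Define four incomplete tables:

- $A_0$ is $\mathbf X^0$ masked by $\omega^0$;
- $A_1$ is $\mathbf X^0$, or equivalently $\mathbf X^1$, masked by $\omega^1$;
- $A_2$ is $\mathbf X^1$, or equivalently $\mathbf X^2$, masked by $\omega^2$;
- $A_3$ is $\mathbf X^2$ masked by $\omega^3$.

Each $\mathbf X^k$ is independent of the masks. Hence each of $(A_0,A_1)$, $(A_2,A_1)$ and $(A_2,A_3)$ is a valid observation of two identical tables. The triangle inequality gives
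$$\mathbb E\operatorname{dist}(F(A_0),G(A_3))^2\le3\cdot3R.$$
Also, $(A_0,A_3)$ is a valid observation of $(\mathbf X^0,\mathbf X^2)$. Therefore $\mathbb E\,\mathbf W(\mathbf X^0,\mathbf X^2)\le10R$.

A given row of $\mathbf X^0$ and a given row of $\mathbf X^2$ differ in feature $l$ with probability at least $(1-\rho_l)/2$, independently over $l$. By Chernoff's bound, their squared distance is below $\Lambda$ with probability at most $e^{-\Lambda/16}$. Bounding the cost of each row by that of its nearest neighbor gives
$$\mathbb E\,\mathbf W(\mathbf X^0,\mathbf X^2)\ge\Lambda(1-ne^{-\Lambda/16})\ge\Lambda/2.\qquad\square$$

### B.2 Proof of Theorem 5.1

**Upper bound.** For any $J$, set
$$Z_{ij}=\sum_{l\notin J}x_{il}y_{jl}\Big(\frac{\omega_{il}\omega'_{jl}}{\rho_l}-1\Big).$$
For every coupling,
$$\langle\Pi,\widehat{\mathbf C}^J-\mathbf C\rangle=E-2\langle\Pi,Z\rangle+\langle\Pi,U\rangle .$$
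Here $E$ is the average error in the reweighted squared norms. It does not depend on $\Pi$. Since $(1/p_l-1)+(1/q_l-1)\le v_l$, it satisfies $\mathbb EE^2\le V_J/n$.

The matrix $U$ is the error on $J$, and $|U_{ij}|\le4\sum_{l\in J}(2-\omega_{il}-\omega'_{jl})$. Thus $\bar U=\sup_\Pi|\langle\Pi,U\rangle|$ has mean at most $8\Lambda_J$.

Fix an optimal coupling $\Pi^*$ for $\mathbf C$. Let $Z^*=\langle\Pi^*,Z\rangle$ and $\bar Z=n^{-1}\sum_i\max_jZ_{ij}$. The entries of $Z$ along a permutation are independent, so Birkhoff's theorem gives $\mathbb E(Z^*)^2\le V_J/n$. The value $\widetilde{\mathbf W}$ and the plan $\widehat\Pi$ computed from $\widehat{\mathbf C}^J$ satisfy
$$E-2\bar Z-\bar U\le\widetilde{\mathbf W}-\mathbf W\le E-2Z^*+\bar U,\qquad 
\langle\widehat\Pi,\mathbf C\rangle-\mathbf W\le2(\bar Z-Z^*+\bar U). \tag{3}$$
Taking all features in $J$ gives the bound $8\Lambda$ quoted in Section 4.

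Let $\bar v=1\vee\max_{l\notin J}v_l$ and $\Gamma_J=\sqrt{2V_Jh}$. Bernstein's inequality and a union bound give
$$\mathbb P\Big(\max_jZ_{ij}>\Gamma_J\big(1+\tfrac u{2h}\big)+\tfrac{\bar v}3(h+u)\Big)\le e^{-u}.$$
Consequently,
$$\mathbb E(\bar Z-\Gamma_J)_+\le\frac{\Gamma_J}{2h}+\frac{\bar v(h+1)}3. \tag{4}$$

Now let $J$ attain $\Psi$. If $V_J=0$, then $Z=0$ and we are done. Otherwise, comparing $J$ with the set of all features gives $\sqrt{V_Jh}\le V_J$. Comparing it with $J\cup\{l\}$ gives
$$1\ge\sqrt{V_Jh}-\sqrt{(V_J-v_l)h}\ge\frac{v_l}2\sqrt{h/V_J}.$$
Hence $\bar vh\le2\sqrt{V_Jh}$. By (3) and (4), both risks are $\lesssim\Psi$.

For the lower bounds we take $\eta=1/14$ and $r=2$.

**Lower bound from blocks.** After exchanging the tables if necessary, $\sum_l(1-p_l)\ge\Lambda/2$. Greedily form odd blocks with $\sum_{l\in B_b}(1-p_l)\in[1152,1154]$. This yields $D\asymp\Lambda$ blocks, each with $\alpha_b\le1/1152$. Choose
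$$m=n\wedge\lfloor e^{D/576}\rfloor,\qquad t_b=24\sqrt{\log m/D}\le1,\qquad L=1+\lceil h\rceil .$$
Lemma A.3 gives $\mathbb E_\circ H_k^2\le m^{k/2}$, so $\delta=\sqrt{28}\,M^{3/2}m^{-1/4}$. For large enough $C_0$ and $n_0$ we have $m\ge h^{7a}$, and (2) holds. Since $g=6\sqrt{D\log m}$, we obtain the first inequality in
$$\mathscr R\gtrsim n^{-2/d}\big(\Lambda\wedge\sqrt{\Lambda h}\big),\qquad \mathscr R^{\rm plan}\gtrsim\Lambda\wedge\sqrt{\Lambda h}. \tag{5}$$
If $m=n$, Proposition A.4 also gives the second.

If $m<n$, keep only $D'=D\wedge\lfloor\log_2(n/64)\rfloor\gtrsim D$ blocks. Let $\mathbf Y$ consist of $n$ independent parents and $\mathbf X$ of $n$ independent orphans. The empirical laws of their sign vectors $(u_b)$ and $(s_b)$ have expected total variation distance at most $\sqrt{2^{D'}/n}\le1/8$. The best coupling therefore has expected average inner product at least $3D'/4$.

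On the other hand, condition on $\mathbf Y$ and the masked $\mathbf X$. Any estimated coupling has expected average inner product at most $\sum_b\mathbb E|\zeta_b|\le D'/4$. Thus $\mathscr R^{\rm plan}\ge D'$, which completes (5).

If $\Lambda\le h$, the theorem follows from (5) and $\Psi\le\Lambda$. Assume now that $\Lambda>h$. Then $d>h$, and both risks are $\gtrsim\sqrt{\Lambda h}$.

**Lower bound from rarely observed features.** Let $\mathcal L=\{l:\rho_l\le1/2\}$. Then $|\mathcal L|\le2\Lambda$ and $\sum_{l\notin\mathcal L}v_l\le2\Lambda$. For $l\in\mathcal L$ put $\tau_l=1\wedge(\vartheta/\rho_l)$, where $\vartheta\in(0,1]$ is maximal subject to $\sum_{\mathcal L}\tau_l^2\rho_l\le h$. Set $T_0=\sum_{\mathcal L}\tau_l$ and $J=\{l\in\mathcal L:\rho_l\le\vartheta\}$.

We have $\Lambda_J\le T_0$. If $\vartheta=1$, then $J=\mathcal L$. Otherwise, $h=\sum_{\mathcal L}\tau_l^2\rho_l\le\vartheta T_0$ and $\sum_{\mathcal L\setminus J}v_l\le T_0/\vartheta$. In both cases,
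$$\Psi\le2T_0+\sqrt{2\Lambda h}. \tag{6}$$

After exchanging the tables if necessary, the features of $\mathcal L$ with $p_l\le q_l$ contribute at least half of $T_0$. Use them as singleton blocks, with
$$m=n,\qquad L=5,\qquad t_l=c\tau_l,\qquad c^2=2^{-M-2}.$$
Here $M$ and $c$ are universal constants. Since $p_l^2\le\rho_l$, Lemma A.3 gives, for $k\le M$,
$$\mathbb E_\circ H_k^2\le\exp\Big(2^{M+1}\sum_l t_l^2\rho_l\Big)\le n^{1/2}.$$
Thus $\delta\lesssim n^{-1/4}$, and (2) holds for large $n_0$. Both risks are then at least $cT_0/4-6\sqrt{2\Lambda h}$. They are also $\gtrsim\sqrt{\Lambda h}$, so they are $\gtrsim T_0+\sqrt{\Lambda h}$. We conclude by (6). $\square$

### B.3 Proof of Theorem 5.2

Here $\Lambda\asymp_\kappa d$ and $\Psi\asymp_\kappa d\wedge\sqrt{dh}$. In view of Theorem 5.1, it suffices to prove the last statement of the theorem.

**Upper bound.** We show that $\mathscr R\lesssim d(n\kappa^d)^{-2/d}$. We may assume $n\kappa^d\ge2$. Let $N=\lfloor n\kappa^d/2\rfloor$. Both tables have at least $N$ complete rows, except with probability $2e^{-n\kappa^d/8}$. On the exceptional event we output $0$, which costs no more than the claimed bound.

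Given their number, the complete rows form a uniformly random subset. Draw $N$ i.i.d. uniform labels in $\{1,\dots,n\}$, and assign distinct labels to distinct complete rows at random. This produces an i.i.d. sample from the rows of the full table. Do this for both tables, and let $\widehat W$ be the cost between the two samples. The Efron–Stein inequality gives $\operatorname{Var}\widehat W\lesssim d^2/N$, and convexity gives $\mathbb E\widehat W\ge\mathbf W$.

To bound the bias, we follow [6]. Draw two independent $N$-samples of pairs from an optimal coupling, and match their midpoints optimally. For matched pairs $(x,y)$ and $(x',y')$,
$$\|x-y'\|^2+\|x'-y\|^2-\|x-y\|^2-\|x'-y'\|^2=2\langle x-x',y-y'\rangle\le2\Big\|\frac{x+y}2-\frac{x'+y'}2\Big\|^2.$$
Hence $\mathbb E\widehat W-\mathbf W$ is at most the expected cost between two independent $N$-samples from one law on the ball of radius $\sqrt d$.

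Take $2^{-k}\sqrt d$-nets of this ball of size at most $(3\cdot2^k)^d$, starting with $\{0\}$ at $k=0$. Let $k_*\ge0$ be maximal with $3\cdot2^{k_*}\le N^{1/d}$. If there is no such integer, the desired bound is trivial. Successive nearest-point maps from level $k_*$ down to level $0$ give nested partitions, whose cells at level $k$ have diameter at most $4\cdot2^{-k}\sqrt d$.

Match within cells, starting at the finest level. The expected mass still unmatched after level $k$ is at most $\sqrt{(3\cdot2^k)^d/N}$. The expected cost is therefore
$$\lesssim d\,4^{-k_*}+d\sum_{k=1}^{k_*}4^{-k}\sqrt{(3\cdot2^k)^d/N}\ \lesssim\ dN^{-2/d},$$
because the sum is geometric with ratio $2^{d/2-2}\ge\sqrt2$.

**Lower bound.** We may assume $p_1\le\sqrt{1-\kappa}$. Use only the first feature, and choose an even $m\asymp_\kappa h$ with $p_1^m\le n^{-2}$. Let $\mathbf Y$ contain $m/2$ entries of each sign, and let $\mathbf X$ contain signs $s_1,\dots,s_m$. Then $\mathbf W=2|\sum_i s_i|/m$.

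Take the uniform priors on $\{\prod_i s_i=1\}$ and on $\{\prod_i s_i=-1\}$. Their observation laws agree unless all $m$ signs are observed, so $\tau\le p_1^m$. For even $S$ and uniform signs $s_1,s_2$,
$$\mathbb E\big[s_1s_2|S+s_1+s_2|\big]=\mathbb 1_{\{S=0\}}.$$
The two means of $\mathbf W$ therefore differ by $\frac4m\binom{m-2}{m/2-1}2^{2-m}\gtrsim m^{-3/2}$. Apply Lemma A.1 with $W^\circ=\mathbf W$. $\square$

### B.4 Proof of Theorem 6.1

**Upper bound.** Take $J=\emptyset$. The hypothesis gives $\bar vh=o(\Gamma)$. By (4), each of $E$, $Z^*$ and $(\bar Z-\Gamma)_+$ is $o(\Gamma)$ in $L^1$. Then (3) proves the bound for the plan. It also shows that $\mathbf W-\widetilde{\mathbf W}_0$ lies in $[0,2\Gamma]$ up to an $L^1$ error $o(\Gamma)$, which settles $\theta=0$.

For $\theta>0$, let $\Pi^*$ be the entropic optimizer for $\mathbf C$. Its Gibbs form implies that the entropic objective at any coupling $\Pi$ equals $\mathbf W_\varepsilon+\varepsilon\,\mathrm{KL}(\Pi|\Pi^*)$. Therefore
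$$\mathbf W_\varepsilon-\widetilde{\mathbf W}_\varepsilon+E=\max_\Pi\big\{2\langle\Pi,Z\rangle-\varepsilon\,\mathrm{KL}(\Pi|\Pi^*)\big\}.$$
The maximum is at least $2\langle\Pi^*,Z\rangle$, which is again $o(\Gamma)$ in $L^1$. Split the linear term with weights $1-\theta$ and $\theta$. By the Gibbs variational principle, the maximum is at most
$$2(1-\theta)\bar Z+\frac{\theta\Gamma}h\log S,\qquad S=\sum_{i,j}\Pi^*_{ij}e^{2hZ_{ij}/\Gamma}.$$
Bernstein's inequality gives $\log\mathbb ES\le(1+o(1))h$, and Markov's inequality gives $\mathbb E(\log S-\log\mathbb ES)_+\le1$. Hence $\mathbf W_\varepsilon-\widetilde{\mathbf W}_\varepsilon$ lies in $[0,(2-\theta)\Gamma]$ up to an $L^1$ error $o(\Gamma)$. Adding the midpoint of this interval gives the claim.

**Lower bound.** Fix $\eta\in(0,1/14]$. We first construct blocks and positive numbers $w_b$ such that, for large $n$,
$$\alpha_b\beta_b\le\frac1{w_b},\quad \max_b w_b\alpha_b^2=O(1),\quad \max_bw_b=O(\bar v),\quad V':=\sum_bw_b\ge(1-o(1))V,\quad D\le\eta^2V .$$

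In case 2, take singletons with $w_l=1/\rho_l$.

In case 1, fix an odd integer $B$ such that $d/B\le\eta^2V$ for large $n$. Sort the features by decreasing $v_l$, and form consecutive blocks of size $B$. Put $w_b=B\min_{l\in B_b}v_l$, and discard the leftover features and the blocks with $w_b=0$. Each $w_b$ is at least the sum of $v_l$ over the next group, so $V'\ge V-B\bar v$. Lemma A.3(a) gives $\alpha_b^2\le\alpha_b\le1/w_b$.

Now choose
$$m=n,\qquad r=1+\eta,\qquad L=\lceil3/\eta^2\rceil,\qquad t_b=(1-\eta)w_b\sqrt{2h/V'} .$$
Then $M$ is fixed and $\max_bt_b\to0$. Uniformly in $b$ and $k\le M$, Lemma A.3(b) gives $|H_{k,b}-1|=o(1)$ and $\mathbb E_\circ(H_{k,b}-1)^2\le(1+o(1))kt_b^2/w_b$. A second-order expansion of $x^r$ at $1$ yields, for large $n$,
$$\log\mathbb E_\circ H_k^r\le(1+o(1))\frac{r(r-1)}2\,k\sum_b\frac{t_b^2}{w_b}=(1+o(1))\,k\eta(1+\eta)(1-\eta)^2h\le k\eta(1-\eta)h .$$
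We may thus take $K=n^{\eta(1-\eta)}$. Then $\delta=O(n^{-\eta^2/r})$, so (2) holds eventually. Proposition A.4 gives $\mathscr R\ge g$ and $\mathscr R^{\rm plan}\ge2g$, where
$$g\ge\big((1-7\eta)(1-\eta)-6\eta-o(1)\big)\Gamma .$$
Let $\eta\to0$. Finally, $|\mathbf W_\varepsilon-\varepsilon h/2-\mathbf W|\le\varepsilon h/2$ implies $\mathscr R_\varepsilon\ge\mathscr R-\theta\Gamma/2$. $\square$

## C Proofs of the Supplementary Results

### C.1 Proof of Lemma A.1

Suppose first that $m=n$. Projecting an estimator onto the given interval does not increase its distance to $W^\circ$. After projection, its two means differ by at most $I\tau$. Under one of the priors, therefore, $\mathbb E|\widehat W-W^\circ|\ge(\Delta-I\tau)/2$. This gives $\mathscr R\ge g$.

In general, put $\sigma=n^{-1/d}/20$. A ball of radius $4\sigma\sqrt d$ has volume at most $(4\sigma\sqrt{2\pi e})^d\le1/n$. Hence $[-\frac12,\frac12]^d$ contains $n$ points $c_u$ at mutual distances at least $4\sigma\sqrt d$. The cubes $c_u+\sigma[-1,1]^d$ lie in $[-1,1]^d$, and the distance between any two is at least their diameter.

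Place independent rescaled draws from the same prior in $N=\lfloor n/m\rfloor$ of these cubes. Place the remaining rows of both tables at one further center. Both tables have the same number of rows in each cube. Rematching within cubes cannot increase the cost, so
$$\mathbf W=\frac{\sigma^2m}n\sum_{u=1}^N\mathbf W^{(u)},$$
where $\mathbf W^{(u)}$ is the cost of the $u$-th draw. The two observation laws are at distance at most $N\tau$. The first argument now gives $\mathscr R\ge\sigma^2(Nm/n)g$, and $Nm/n\ge1/2$. $\square$

### C.2 Proof of Lemma A.2

Use the nodes $z_i=i^a$ for $i\in\{0,2,3,\dots,L\}$. Lagrange interpolation gives weights $\lambda_i$ such that $f(1)=\sum_i\lambda_if(z_i)$ for every polynomial of degree less than $L$. For $i\ge2$,
$$z_i|\lambda_i|=\prod_{2\le j\le L,\ j\ne i}\frac{j^a-1}{|j^a-i^a|}.$$
For $a\ge2$, the $j$-th factor is at most $(1\wedge j/i)^{a-2}\,j^2/|j^2-i^2|$. Moreover,
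$$\prod_{1\le j\le L,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(L!)^2}{(L-i)!\,(L+i)!}\le2 .$$
Thus $z_i|\lambda_i|\le2i^2(2/i)^{a-2}$ for $i\ge3$. It follows that $\sum_{i\ge3}z_i|\lambda_i|\to0$ as $a\to\infty$, uniformly in $L$. Taking $f(z)=z$ and $f=1$ shows that $z_2\lambda_2\to1$ and $\lambda_0\to1$, also uniformly.

The positive measures
$$\sum_i\lambda_i^+\delta_{z_i}\qquad\text{and}\qquad\delta_1+\sum_i\lambda_i^-\delta_{z_i}$$
have equal moments of order less than $L$. Their common mass and first moment tend to $1$. Normalize them, and choose $a$ so large that their mean is at most $1+\eta$ and that they give mass at least $1-\eta$ to $0$ and to $1$, respectively. Finally, mix each with a point mass at $0$ of weight $3\eta$. $\square$

### C.3 Proof of Lemma A.3

(a) Let $B=|B_b|$. Suppose that $k$ entries of the block are missing and that the observed entries sum to $S$. With $j=(k+1-S)/2$, there are $\binom kj$ completions with sum $1$ and $\binom k{j-1}$ with sum $-1$. Hence $\zeta_b=S/(k+1)$.

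The entries are exchangeable signs whose total has square $1$. Distinct entries therefore have covariance $-1/B$, and $\mathbb E[S^2\mid k]=(B-k)(k+1)/B$. This gives
$$\alpha_b=\frac1B\Big((B+1)\,\mathbb E\frac1{k+1}-1\Big).$$
The claim is trivial if $\bar p_b=1$. Otherwise it follows from the arithmetic–geometric mean inequality:
$$\mathbb E\frac1{k+1}=\int_0^1\prod_{l\in B_b}\big(p_l+(1-p_l)x\big)dx\le\int_0^1\big(\bar p_b+(1-\bar p_b)x\big)^Bdx\le\frac1{(B+1)(1-\bar p_b)} .$$
For a singleton, $\zeta_b$ is the masked entry itself.

(b) The blocks are independent, and
$$H_{k,b}=\sum_{A\subset\{1,\dots,k\}}t_b^{|A|}\,\mathbb E\big[u_b^{|A|}\mid y^{\rm NA}\big]\prod_{i\in A}\zeta_b(z_i).$$
Under $\mathbb E_\circ$, the $\zeta_b(z_i)$ are independent, centered and bounded by $1$. The terms are therefore orthogonal. A term with $|A|=j$ has second moment $(t_b^2\alpha_b)^j$, multiplied by $\beta_b$ if $j$ is odd. All the claims follow. $\square$

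### C.4 Proof of Proposition A.4

**The priors.** For $\iota\in\{0,1\}$, let $\mathbf Y$ consist of $m$ independent parents. Give parent $j$ an independent number $N_j\sim\nu_\iota$ of conditionally independent children, with $\nu_\iota$ from Lemma A.2. Add an independent $\mathrm{Poisson}(\eta m)$ number of orphans. If this gives fewer than $m$ rows, add fresh orphans to reach $m$. Shuffle uniformly, and let $\mathbf X$ consist of the first $m$ rows.

Before padding, the number of rows has mean at most $(1-\eta)m$ and variance at most $2Mm$. By Chebyshev's inequality and (2), rows are discarded with probability at most $\eta$.

**Separation of the costs.** Write
$$\langle x_i,y_j\rangle=T\,\mathbb 1_{\{x_i\text{ is a child of }y_j\}}+\xi_{ij}.$$
Given the family relations, each $\xi_{ij}$ is a sum of $D$ independent centered variables with range $2$. By Hoeffding's lemma, $\xi^*=\max_{i,j}|\xi_{ij}|$ satisfies
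$$\mathbb E\xi^*\le\sqrt{2D\log(2m^2)}\le3\sqrt{D\log m}.$$

Let $\phi$ be the fraction of parents with a child in $\mathbf X$. Each child has only one parent, so the largest mass a coupling can put on parent–child pairs is $\phi$. Consequently,
$$|\mathbf W-W^\circ|\le2\xi^*,\qquad\text{where } W^\circ=2\sum_b|B_b|-2T\phi .$$
The mean of $\phi$ is at most $\eta$ under prior $0$, and at least $1-5\eta$ under prior $1$. In Lemma A.1 we may thus take
$$I=2T,\qquad\Delta=2T(1-6\eta),\qquad e_0=6\sqrt{D\log m}.$$
By (2), the claims about $\mathscr R$ follow once we show that $\tau\le m\delta^L$.

**Indistinguishability.** Padding, shuffling and truncation can be carried out after masking, in the same way under both priors. It therefore suffices to compare the joint laws of the masked parents and of the multiset of masked children and Poisson orphans.

Replace $\nu_0$ by $\nu_1$ for one parent $y$ at a time. The other families are independent of this family and of the orphans, so removing them can only increase the distance. We show that each replacement costs at most $\delta^L$.

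View laws of multisets as measures on count vectors, with convolution as the product and the empty multiset as the unit $\mathbf 1$. Let $P_y$ be the law of the multiset made of one masked child of $y$. Let $P_\circ$ be the law of a masked orphan, and let $Q_\lambda$ be the law of a Poisson process with intensity $\lambda P_\circ$. Expanding $P_y^N=\sum_k\binom Nk(P_y-\mathbf 1)^k$, the difference between the two laws given $y$ is
$$\sum_{k=L}^Mc_k\,(P_y-\mathbf 1)^k\,Q_{\eta m},\qquad c_k=\mathbb E_{\nu_1}\binom Nk-\mathbb E_{\nu_0}\binom Nk .$$
The terms with $k<L$ vanish because the moments agree, and $|c_k|\le M^k$.

Fix $k$ and put $\lambda=\eta m/k$. Then
$$(P_y-\mathbf 1)^kQ_{\eta m}=\big[(P_y-\mathbf 1)Q_\lambda\big]^k .$$
Relative to $Q_\lambda$, the measure $P_yQ_\lambda$ has density $\Xi\mapsto\lambda^{-1}\int\ell_y\,d\Xi$. Hence the displayed signed measure is the image, under $(\Xi_1,\dots,\Xi_k)\mapsto\sum_i\Xi_i$, of the measure with density
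$$\lambda^{-k}\prod_{i=1}^k\int\ell_y\,d(\Xi_i-\lambda P_\circ)$$
relative to $Q_\lambda^{\otimes k}$.

Averaging over $y$ given $y^{\rm NA}$ replaces $\prod_i\ell_y(z_i)$ by $H_k$. The resulting signed measure, taken jointly with $y^{\rm NA}$, has $\ell^1$ norm at most
$$\lambda^{-k}\,\mathbb E\Big|\int H_k\prod_{i=1}^kd(\Xi_i-\lambda P_\circ)\Big|\ \le\ \lambda^{-k}\big[(2\lambda)^k\,\mathbb E_\circ H_k^r\big]^{1/r}\ \le\ (\delta/M)^k .$$
The first inequality uses Jensen's inequality, followed by $k$ applications of (1), one for each independent process $\Xi_i$. The second uses $\lambda\ge\eta m/M$. One replacement thus costs at most $\frac12\sum_{k\ge L}\delta^k\le\delta^L$ in total variation, as required.

**The plan.** Let $m=n$ and $m_0=\lceil\eta n\rceil\le2\eta n$. Give exactly one child to each of the first $n-m_0$ parents, add $m_0$ orphans, and shuffle. Some coupling puts mass at least $1-2\eta$ on parent–child pairs.

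Fix a parent $j$ that has a child, and reveal all other families and their positions. The child is uniformly placed among the remaining $m_0+1$ rows $z_i$. If it is in position $i$, the data have density $H_1(y_j^{\rm NA},z_i)$ relative to the law in which all these rows are orphans. The weights $n\widehat\Pi_{ij}$ sum to at most $1$ over these positions. The expected weight on the true child is therefore at most
$$\frac{\mathbb E_\circ\max_iH_1(y_j^{\rm NA},z_i)}{m_0+1}\le\frac{\big((m_0+1)K\big)^{1/r}}{m_0+1}\le\delta\le\eta .$$
Every estimated coupling thus puts expected mass at most $\eta$ on parent–child pairs. Its expected excess cost is at least $2T(1-3\eta)-4\,\mathbb E\xi^*\ge2g$. $\square$
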